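\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{definition}[thm]{Definition}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\as}[1]{\|#1\|_{\mathrm{as}}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Conditioning of Quantum Policy Evaluation with Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms for approximate policy evaluation solve the least-squares temporal difference (LSTD) system at a cost governed by its condition number. When states are weighted uniformly, this system need not even be invertible. In this paper, we study it for $K$ Fourier features and smooth deterministic dynamics on a torus. We prove that for \emph{generic} dynamics and \emph{every} discount factor $\gamma<1$, the system is invertible for all large $K$, its solution is a near-best approximation of the value function, and its condition number is at most $K^{\theta+o(1)}$. Here $\theta=\max\{0,\frac12-\log(1/\gamma)/\log c\}<\frac12$, and $c$ is the rate at which the policy concentrates probability mass. The exponent is attained generically in an open set of two-dimensional systems, where it is also the exact exponent of the quantum query complexity. Last, we show that genericity cannot be dropped, by giving an analytic system that is unstable for all large $K$ whenever $\gamma>4/5$.
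\end{abstract}

\section{Introduction}

Reinforcement learning on a continuous state space needs function approximation, and the Fourier basis is one of the standard choices \cite{KOT}. With $K$ linear features, a policy is evaluated by solving a $K\times K$ linear system, known as LSTD \cite{BB,LP}. Cherrat, Kerenidis and Prakash \cite{CKP} proposed to give this system to a quantum solver, and applied the method to a pendulum with Fourier features. Their running time rests on a bound for the condition number which, for orthonormal features, is $\bigO(1/(1-\gamma))$ for all $K$. They deduce it from the statement that the transition matrix has spectral norm one. That statement holds only for doubly stochastic matrices, and a controller that steers many states to one target is far from this case. Their simulation avoids the difficulty by clipping singular values. This leaves the following question:

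\begin{center}
\textit{For a smooth control system, how does the condition number of the Fourier LSTD matrix\\ behave as the number of features grows?}
\end{center}

Earlier work does not tell us whether it is finite. Temporal difference methods are stable when states are weighted by the stationary distribution of the policy \cite{TVR}, or when the approximation scheme is an averaging operator \cite{Gor}. Neither applies to uniformly weighted Fourier projection, and in general the iteration can diverge \cite{Bai} and its fixed point can be arbitrarily bad \cite{Kol}. Recent analyses \cite{PKBK,AHKJ} therefore take invertibility or stability as a hypothesis. Chen and Qi \cite{CQ} prove well-posedness for every $\gamma$ when the transitions have bounded densities, which excludes deterministic dynamics. The same matrix is studied in dynamical systems as a truncated Koopman operator. There, strong convergence is known in general but does not exclude spurious eigenvalues \cite{KM}, which can be detected afterwards by residual tests \cite{HCJKS}. Convergence of eigenvalues is known for special classes, such as analytic expanding circle maps \cite{Wor,BJS} and certain analytic hyperbolic maps \cite{FR}. We know of no stability result for generic smooth dynamics, even with a single action.

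In this work, we prove such a result. In Section~\ref{sec:stab}, we introduce a geometric \emph{non-resonance} condition and show that it is generic. It requires neither uniform hyperbolicity nor analyticity, and it allows discontinuous policies. Under this condition the spectral radius of the truncated transition operator tends to one. Consequently, for every $\gamma<1$, LSTD is eventually stable and its uniform error is within a factor $K^{o(1)}$ of the best possible. Its condition number is at most $K^{\theta+o(1)}$, where
\begin{equation}\label{eq:theta}
\theta=\theta(\gamma,c)=\max\Big\{0,\ \frac12-\frac{\log(1/\gamma)}{\log c}\Big\},
\end{equation}
and $c\ge1$ is the long-run growth rate of the column sums of the transition operator. We set $\theta=0$ when $c=1$.

The difficulty is that the Fourier projection is a contraction only on $L^2$, while the transition operator is in general a contraction only on $L^\infty$. Multiplying their norms loses a constant factor at every step. We show that this factor is paid only when a wave packet lands on the boundary of the frequency window or on a discontinuity of the policy, and that generically this is rare.

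In Section~\ref{sec:quantum}, we prove a matching lower bound at attracting equilibria, and translate both bounds into quantum query complexity. In Section~\ref{sec:app}, we treat two environments. Near a damped pendulum the complexity is generically $K^{\theta+o(1)}$. Thus the $K$-independent query bound of \cite[Theorem 4.1]{CKP} cannot be achieved by any algorithm, although a cost below $\sqrt K$ can. In the second environment, which is analytic and resonant, the condition number can exceed any prescribed function of $K$.

\section{Preliminaries}

\subsection{Reinforcement learning}

The state space is $\T^d=\R^d/2\pi\Z^d$ and the action set $\mathcal A$ has $A$ elements. An \emph{environment} is a family of $C^\infty$ maps $T_a:\T^d\to\T^d$ whose derivatives $DT_a$ are everywhere invertible. Time steps of a controlled differential equation have this form. A \emph{policy} plays $a$ at $x$ with probability $\pi_a(x)$. The functions $\pi_a$ are Borel, and continuous outside a closed \emph{switching set} $\Sigma$. We call an environment together with a policy a \emph{system}.

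Write $C_af=f\circ T_a$. The transition operator and the value function of a reward $R:\T^d\times\mathcal A\to[0,1]$ are
$$(Pf)(\cdot,a)=\sum_b C_a\big(\pi_b\,f(\cdot,b)\big),\qquad Q=\sum_{n\ge0}\gamma^nP^nR .$$
We use $\|\cdot\|_p$ for the $L^p$ norm under the uniform probability measure and for the induced operator norm. The analogue of the largest column sum of $P^n$ is $c_n=\|P^n\|_1$, and we define
$$c=\lim_n c_n^{1/n}=\inf_n c_n^{1/n}\ge1 .$$
For a single diffeomorphism $T$, we have $c_n=\max_x|\det DT^n(x)|^{-1}$. Jensen's inequality gives $|P^nf|^p\le P^n|f|^p$, so $\|P^n\|_p\le c_n^{1/p}$. Both are equalities for deterministic policies.

\subsection{Least-squares policy evaluation}

Let $e_j(x)=e^{ij\cdot x}$. For each action we take the modes with $|j|_\infty\le k$, which gives $K=A(2k+1)^d$ features. We normalize them to be orthonormal, which is the most favorable case for the bounds of \cite{CKP}. Sines and cosines give a unitarily equivalent matrix. Let $\Phi$ be the feature map and $\Pi=\Phi\Phi^*$ the orthogonal projection on its range. The LSTD weights $w^\pi$ and the estimate $Q_k$ are given by
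$$\A_kw^\pi=\Phi^*R,\qquad \A_k=\Phi^*(I-\gamma P)\Phi,\qquad Q_k=\Phi w^\pi .$$
We identify $\A_k$ with $I-\gamma\Pi P$ on the range of $\Pi$. Since $1-\gamma\le\|\A_k\|_2\le1+\sqrt{c_1}$, the condition number $\kappa(\A_k)$ is of the order of $\|\A_k^{-1}\|_2$. It is infinite if $\A_k$ is singular. Constants may depend on the system, on $\gamma$ and on auxiliary exponents, but never on $k$.

\subsection{Fourier analysis}

Fix $2\le p<\infty$. We use two classical facts \cite{Zyg,Nik}. By M.~Riesz's theorem, the projection on the frequencies $\{j_1\ge t\}$ is bounded on $L^p$ uniformly in $t$. By Nikolskii's inequality, every $f$ in the range of $\Pi$ satisfies
\begin{equation}\label{eq:nik}
\|f\|_p\le CK^{1/2-1/p}\|f\|_2,\qquad \|f\|_\infty\le CK^{1/p}\|f\|_p .
\end{equation}
The next two lemmas are standard in substance, and we prove the versions that we need.

\begin{lem}[Projections on polytopes]\label{lem:poly}
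The projection on the frequencies in a bounded intersection of $m$ closed half-spaces has $L^p$ norm at most $Cm^d$, where $C$ depends only on $p$ and $d$.
\end{lem}

\begin{proof}
A change of variables in $GL_d(\Z)$ extends Riesz's bound to all half-spaces with a rational normal. On a given trigonometric polynomial, a half-space whose boundary misses $\Z^d$ acts like a nearby rational one, so it obeys the same bound. Enlarge the polytope slightly without adding lattice points. Barycentric subdivision cuts it into at most $m^d$ simplices. After a small generic translation it contains the same lattice points, and no bounding hyperplane of a simplex meets $\Z^d$. The projection is then a sum of at most $m^d$ products of $d+1$ half-space projections.
\end{proof}

We let $C_0\ge1$ bound the $L^p$ norms of all projections on boxes.

From now on an operator $X$ may depend on $k$, and its norm is bounded uniformly in $k$. As in the theory of finite sections \cite{BS}, we work modulo sequences that tend to zero. We write $\as{X}=\limsup_k\|X\|_p$, and $X\simeq Y$ if $\as{X-Y}=0$. We call $X$ \emph{local} if $Xe_l\simeq e_lX$ for every fixed $l$, where functions act by multiplication. By uniform approximation, $Xh\simeq hX$ then holds for every continuous $h$. In particular,
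\begin{equation}\label{eq:local}
\|hXf\|_p\le\as{X}\,\|hf\|_p+o(1)\|f\|_p ,
\end{equation}
where $o(1)$ is uniform in $f$.

A \emph{symbol} $s(x,\xi)$ is the sum of a function in $C_c^\infty(\T^d\times\R^d)$ and a smooth function of $x$ alone. It defines an operator by $\Op(s)e_j=s(\cdot,j/k)e_j$, so $\xi$ is frequency in units of $k$. Positions and frequencies move together under the map
$$\widehat T_a(x,\xi)=\big(T_ax,\ DT_a(x)^{-\top}\xi\big).$$
This view of composition operators is taken from \cite{FRS}. Part (b) below is a form of Egorov's theorem \cite{Zwo}.

\begin{lem}[Calculus of symbols]\label{lem:calc}
Let $s$ and $s'$ be symbols.
\begin{enumerate}
\item[(a)] $\Op(s)$ is local, and commutes up to $\simeq$ with every local Fourier multiplier. Moreover $\Op(s)\Op(s')\simeq\Op(ss')$ and $\Op(s)^*\simeq\Op(\bar s)$.
\item[(b)] $C_a\Op(s)\simeq\Op(s\circ\widehat T_a)C_a$.
\item[(c)] $\as{\Op(s)}\le\sup_{y,k}\|\Op(s(y,\cdot))\|_p$. For $p=2$ this is at most $\sup|s|$.
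\end{enumerate}
\end{lem}

\begin{proof}
For compactly supported $s$ we have $\Op(s)f(x)=\int\check s(x,z)f(x+z/k)\,dz$, where $\check s$ is smooth and rapidly decreasing in $z$. An operator of this form has norm at most $\int\sup_x|\check s(x,z)|\,dz$.

(a) Expand $s=\sum_le_l(x)s_l(\xi)$. By the preceding bound, the series
\begin{equation}\label{eq:series}
\Op(s)=\sum_le_l\Op(s_l)
\end{equation}
converges in norm uniformly in $k$. Each $\Op(s_l)$ is a Fourier multiplier. It is local, because $e_{-l'}\Op(s_l)e_{l'}=\Op(s_l(\cdot+l'/k))\simeq\Op(s_l)$. All the assertions follow term by term.

(b) This is an equality for functions of $x$, so let $s$ have compact support, and put $T=T_a$. Applied to $f$, the two sides are
$$\int\check s(Tx,z)\,f(Tx+z/k)\,dz\qquad\text{and}\qquad\int\check s(Tx,z)\,f\big(T(x+DT(x)^{-1}z/k)\big)\,dz .$$
Cutting $\check s$ off smoothly at a large value of $|z|$ changes both operators by an arbitrarily small amount, uniformly in $k$. In the second integral, substitute $z'=k\,[T(x+DT(x)^{-1}z/k)-Tx]$. On bounded sets this substitution tends to the identity in $C^1$, uniformly in $x$. The difference of the two sides therefore has the form $\int\varepsilon_k(x,z)f(Tx+z/k)\,dz$, with $\varepsilon_k\to0$ uniformly and supported in a fixed bounded set. Its norm tends to zero because $C_a$ is bounded.

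(c) Let $(u_\alpha)$ be a finite continuous partition of unity, pick $y_\alpha$ in the support of $u_\alpha$, and put $X_\alpha=\Op(s(y_\alpha,\cdot))$. If the partition is fine, $\Op(s)$ is arbitrarily close to $\sum_\alpha u_\alpha X_\alpha$, uniformly in $k$. Let $B$ be the claimed bound. Convexity and \eqref{eq:local} give
$$\Big\|\sum_\alpha u_\alpha X_\alpha f\Big\|_p^p\le\sum_\alpha\|u_\alpha^{1/p}X_\alpha f\|_p^p\le(B^p+o(1))\|f\|_p^p.\qedhere$$
\end{proof}

\section{Stability of Fourier policy evaluation}\label{sec:stab}

\subsection{General framework for stability}

For a word $w=a_0\cdots a_{n-1}$ of actions, let $T_w=T_{a_{n-1}}\circ\dots\circ T_{a_0}$, and define $\widehat T_w$ in the same way. A \emph{ray} of length $n$ is a sequence $(x_t,\xi_t)_{0\le t\le n}$ with $(x_{t+1},\xi_{t+1})=\widehat T_{a_t}(x_t,\xi_t)$ for some word. The places where a ray meets a discontinuity form the set
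$$Z=\{(x,\xi):\ |\xi|_\infty=1\ \text{ or }\ x\in\Sigma\}.$$
Let $m_n$ be the largest number of visits to $Z$ made by a ray of length $n$. We write $\mathbf u_1,\dots,\mathbf u_d$ for the coordinate vectors.

\begin{definition}[Non-resonance]
A system is non-resonant if:
\begin{enumerate}
\item[(N1)] $m_n=o(n)$;
\item[(N2)] for every nonempty word $w$, every $(x,\xi)$ and every $i$, we have $\widehat T_w(x+\tau\mathbf u_i,\xi)\notin Z$ for almost all $\tau\in\R$.
\end{enumerate}
\end{definition}

Two conditions appear because $\Pi$ is not local: its commutator with $e_l$ has $L^2$ norm one for all $l\ne0$. We will split $\Pi$ into a local part, controlled by (N1), and a part carried by a thin shell of frequencies, controlled by (N2).

For $\delta>0$, fix smooth functions $\sigma_\delta(x)$ and $\beta_\delta(\xi)$ with values in $[0,1]$. They equal $1$ where $\operatorname{dist}(x,\Sigma)\le\delta$ and $\big||\xi|_\infty-1\big|\le\delta$ respectively, and vanish where these quantities exceed $2\delta$.

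\subsection{Rounded projections}

Let $r_k\to\infty$ be integers with $r_k=o(k)$, and let $W$ be the Fourier multiplier
$$We_j=\prod_{i=1}^d\min\Big\{1,\frac{(k+1-|j_i|)_+}{r_k}\Big\}\,e_j .$$
It is an average of projections on boxes, so $\|W\|_p\le C_0$. Shifting $j_i$ by one changes the $i$-th factor by $\pm1/r_k$ on two intervals and nowhere else. Hence $\|[W,e^{ix_i}]\|_p\le2C_0/r_k$, and $W$ is local.

\begin{lem}[Growth under rounded projections]\label{lem:round}
Assume (N1) and let $\rho>c^{1/p}$. Then $\as{(WP)^n}\le C\rho^n$ for all $n$, with $C$ independent of $n$.
\end{lem}

\begin{proof}
Put $b_n=\sum_{q\le m_n}\binom nq$, so that $b_n=e^{o(n)}$ by (N1). By compactness, for each $n$ there is $\delta=\delta(n)\in(0,1/4)$ with the following property: on any ray of length $n$, at most $m_n$ of the numbers $\beta_\delta(\xi_t)$ are nonzero, and at most $m_n$ of the numbers $\sigma_\delta(x_t)$ are nonzero.

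\emph{Step 1: away from the switching set.} Let $\sigma=\sigma_{\delta'}$ for an arbitrary $\delta'>0$, and put $P'=P(1-\sigma)$. We show that for $n\ge1$,
\begin{equation}\label{eq:step1}
\as{(WP')^n}\le B_nc_n^{1/p},\qquad B_n=Cn^d(2C_0)^{m_n}b_n=e^{o(n)},
\end{equation}
where $C$ does not depend on $\delta'$ or $n$.

The $a_0$-component of $(WP')^nf$ is a sum over $a_1,\dots,a_n$. The functions $(1-\sigma)\pi_a$ are continuous, so we can move them to the left through the factors $W$. Up to $\simeq$, each term is then $g\,V_wf(\cdot,a_n)$, where
$$g(x_0)=\prod_{t=1}^n\big((1-\sigma)\pi_{a_t}\big)(x_t),\qquad V_w=WC_{a_0}\cdots WC_{a_{n-1}} .$$

Take $\delta=\delta(n)$. Let $\chi(\xi)$ be the average of the indicators of the boxes $\prod_i[-\ell_i,\ell_i]$, where the $\ell_i$ are independent with a smooth density supported in $[1-\delta,1]$. Write $W=\Op(\chi)+E$. Then $E$ is a local Fourier multiplier, $\|E\|_p\le2C_0$, and $E=\Op(\beta_\delta)E$ for large $k$. Expand $V_w$ according to the set $S\subseteq\{0,\dots,n-1\}$ of positions at which $E$ is chosen. Lemma~\ref{lem:calc}(a,b) moves the factors $\Op(\chi)$ to the left:
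$$V_w\simeq\sum_S\Op(\chi_S)V_{w,S},\qquad \chi_S(x_0,\xi_0)=\prod_{t<n,\ t\notin S}\chi(\xi_t).$$
Here $V_{w,S}$ is obtained from $V_w$ by replacing $W$ with $E$ at the positions in $S$, and with $I$ elsewhere. In the same way, $V_{w,S}\simeq\Op\big(\prod_{t\in S}\beta_\delta(\xi_t)\big)V_{w,S}$. Therefore $V_{w,S}\simeq0$ when $|S|>m_n$.

For fixed $x_0$, each $\xi_t$ is an invertible linear function of $\xi_0$. So $\chi_S(x_0,\cdot)$ is either $1$ or an average of indicators of polytopes cut out by at most $2dn$ half-spaces. Lemmas~\ref{lem:poly} and \ref{lem:calc}(c) give $\as{\Op(\chi_S)}\le Cn^d$.

For continuous $h\ge0$ we have $\|hC_af\|_p=\|h'f\|_p$, where $h'(y)^p=\sum_{T_ax=y}h(x)^p/|\det DT_a(x)|$ is again continuous. Using this identity and \eqref{eq:local}, we remove the local factors of $\Op(\chi_S)V_{w,S}$ one at a time from the left. Summing over $|S|\le m_n$ gives
$$\|hV_wf\|_p\le B_n\|h\cdot(f\circ T_w)\|_p+o(1)\|f\|_p .$$
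Take $h=g^{1/p}$. For fixed $x_0$ and $a_0$, the weights $g(x_0)$ sum to at most one over $a_1,\dots,a_n$. By convexity,
$$\|(WP')^nf\|_p^p\le B_n^p\,\big\|P^n|f|^p\big\|_1+o(1)\|f\|_p^p ,$$
which proves \eqref{eq:step1}.

\emph{Step 2: the switching set.} Fix $\rho'$ with $c^{1/p}<\rho'<\rho$. By \eqref{eq:step1}, $\as{(WP')^l}\le C'\rho'^{\,l}$ for all $l\ge0$, with $C'\ge1$ independent of $\delta'$. Given $n$, choose $\delta'=\delta(n)$ and expand $(WP)^n$ using $P=P'+P\sigma$. For each word, the factors $\sigma$ can be moved to the left, where they form a product of the numbers $\sigma(x_t)$. So the terms with more than $m_n$ such factors are $\simeq0$. A term with $q\le m_n$ of them is a product of $q$ operators $WP\sigma$ and $q+1$ powers of $WP'$. Hence
$$\as{(WP)^n}\le b_n\,(C'C_0c_1)^{m_n+1}\rho'^{\,n}\le C\rho^n.\qedhere$$
\end{proof}

\subsection{The frequency shell}

Let $N_r$ be the projection on the frequencies with $\big||j|_\infty-k\big|\le r$. We show that a wave that starts in this shell does not come back to it.

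\begin{lem}[No return to the shell]\label{lem:shell}
Assume (N2). For all fixed integers $r,n\ge0$, we have $\|N_r(P\Pi)^nPN_r\|_2\to0$ as $k\to\infty$.
\end{lem}

\begin{proof}
In this proof $p=2$. Let $s_\delta$ denote either $\sigma_\delta$ or $\beta_\delta$, with $\delta$ running through negative powers of $3$. We first show that for every nonempty word $w$,
\begin{equation}\label{eq:small}
\lim_{\delta\to0}\as{N_r\Op(s_\delta\circ\widehat T_w)}=0 .
\end{equation}
The shell is covered by $2d(2r+1)$ sets of the form $\{j_i=\pm k+l\}$. Let $F$ be the projection on one of them. In \eqref{eq:series}, only the terms with $l_i=0$ survive between two copies of $F$, and keeping these terms averages the symbol over $x_i$. Lemma~\ref{lem:calc}(a,c) therefore gives, for any symbol $s$,
$$\as{F\Op(s)}^2=\as{F\Op(|s|^2)F}\le\sup_{x,\xi}\frac1{2\pi}\int_0^{2\pi}|s(x+\tau\mathbf u_i,\xi)|^2\,d\tau .$$
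For $s=s_\delta\circ\widehat T_w$, these integrals are continuous in $(x,\xi)$, and by (N2) they decrease to zero pointwise. They are either independent of $\xi$ or supported in a fixed compact set. Dini's theorem gives \eqref{eq:small}.

Now fix a sequence of actions $a_0,a_1,\dots$, and define
$$Y_1=C_{a_0},\qquad U_n=Y_n\pi_{a_n},\qquad Y_{n+1}=U_n\Pi C_{a_n},\qquad s^{(n)}=s\circ\widehat T_{a_0\cdots a_{n-1}} .$$
We prove by induction on $n\ge1$ that for all $r,r'$ and all symbols $s$:
\begin{enumerate}
\item[(i)] $N_rY_n\Op(s)\simeq N_r\Op(s^{(n)})Y_n$;
\item[(ii)] $N_rU_n\Op(s)\simeq N_r\Op(s^{(n)})U_n$;
\item[(iii)] $N_rU_nN_{r'}\simeq0$.
\end{enumerate}
For $n=1$, statement (i) follows from Lemma~\ref{lem:calc}(b).

Assume (i), and put $X=[\pi_{a_n},\Op(s)]$. Since $\Op(s)$ is local and $(1-\sigma_\delta)\pi_{a_n}$ is continuous, we have $X\simeq\sigma_\delta X$. By (i), $N_rY_nX\simeq N_r\Op(\sigma_\delta^{(n)})Y_nX$ for every $\delta$. So $N_rY_nX\simeq0$ by \eqref{eq:small}, and (ii) follows.

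For large $k$ we have $N_{r'}=\Op(\beta_\delta)N_{r'}$. By (ii), $N_rU_nN_{r'}\simeq N_r\Op(\beta_\delta^{(n)})U_nN_{r'}$ for every $\delta$. So \eqref{eq:small} gives (iii).

Finally, $[\Pi,e_l]=N_{|l|_\infty}[\Pi,e_l]$. By \eqref{eq:series} and (iii), $N_rU_n[\Pi,\Op(s)]\simeq0$ for every symbol $s$. A symbol can thus be moved to the left through $C_{a_n}$, then through $\Pi$, and then through $U_n$ by (ii). This is (i) for $n+1$.

The lemma follows from (iii), since each block of $(P\Pi)^nP$ is a finite sum of operators $U_{n+1}$.
\end{proof}

\subsection{Convergence guarantees}

We can now show that exact Fourier truncation preserves the bound $c^{1/p}$ on the growth rate of $P$.

\begin{thm}[Stability]\label{thm:stab}
Consider a non-resonant system, and let $2\le p<\infty$ and $\rho>c^{1/p}$. There are $C$ and $k_0$ such that
$$\|(\Pi P)^n\|_p\le C\rho^n\qquad\text{for all }n\ge0\text{ and }k\ge k_0 .$$
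In particular, the spectral radius of $\Pi P\Pi$ tends to $1$ as $k\to\infty$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:shell} and a diagonal argument, we can let $r_k\to\infty$ so slowly that $r_k=o(k)$ and $\|N_{r_k}(P\Pi)^nPN_{r_k}\|_2\to0$ for every $n$. For fixed $n$ these operators are uniformly bounded on $L^{2p}$, because a shell is the difference of two boxes. By Riesz--Thorin interpolation, they tend to zero on $L^p$ as well.

Define $W$ with this sequence, and put $\Delta=\Pi-W=N_{r_k}\Delta N_{r_k}$. Then $\Delta(P\Pi)^nP\Delta\simeq0$ for all $n$. Substituting $W=\Pi-\Delta$ shows that also $\Delta(PW)^nP\Delta\simeq0$ for all $n$. So in the expansion of $(WP+\Delta P)^n$, only the terms with at most one $\Delta$ remain:
$$(\Pi P)^n\simeq(WP)^n+\sum_{t=0}^{n-1}(WP)^t\,\Delta P\,(WP)^{n-1-t}.$$
Apply Lemma~\ref{lem:round} with some $\rho'\in(c^{1/p},\rho)$. It gives $\as{(\Pi P)^n}\le C(n+1)\rho'^{\,n}$. Fix $n_0\ge1$ for which this bound is smaller than $\rho^{n_0}$. Then $\|(\Pi P)^{n_0}\|_p\le\rho^{n_0}$ for all large $k$, and submultiplicativity gives the bound for all $n$.

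The eigenvalues of $\Pi P\Pi$ do not depend on $p$, one of them is $1$, and $c^{1/p}\to1$ as $p\to\infty$. This proves the last statement.
\end{proof}

\begin{thm}[Error bound and condition number]\label{thm:cond}
Consider a non-resonant system and any $\gamma\in(0,1)$. For all large $k$, the eigenvalues of $\A_k$ have positive real part, and the iteration $f\mapsto\Pi(R+\gamma Pf)$ converges to $Q_k$. For every finite $p\ge2$ with $\gamma^pc<1$, and all large $k$,
$$\|Q-Q_k\|_p\le C\inf_w\|Q-\Phi w\|_p,\qquad \kappa(\A_k)\le CK^{1/2-1/p}.$$
Consequently, with $\theta$ as in \eqref{eq:theta},
$$\|Q-Q_k\|_\infty\le K^{o(1)}\inf_w\|Q-\Phi w\|_\infty,\qquad\kappa(\A_k)\le K^{\theta+o(1)} .$$
If $\gamma^2c<1$, then $\kappa(\A_k)=\bigO(1)$. If $\gamma^2c\ge1$ and the policy is deterministic, then $\kappa(\A_k)\to\infty$.
\end{thm}

\begin{proof}
Given $p$ with $\gamma^pc<1$, apply Theorem~\ref{thm:stab} with $c^{1/p}<\rho<1/\gamma$. The eigenvalues of $\A_k$ lie within $\gamma\rho$ of $1$, the iteration converges, and $\|(I-\gamma\Pi P)^{-1}\|_p\le C$. The Bellman equation gives
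$$Q-Q_k=(I-\gamma\Pi P)^{-1}(Q-\Pi Q),$$
and $\|Q-\Pi Q\|_p\le(1+C_0)\|Q-\Phi w\|_p$ for every $w$. This proves the $L^p$ error bound. For $f$ in the range of $\Pi$, inequality \eqref{eq:nik} gives
$$\|\A_k^{-1}f\|_2\le\|\A_k^{-1}f\|_p\le C\|f\|_p\le CK^{1/2-1/p}\|f\|_2 .$$
Taking the infimum over admissible $p$ gives the exponent $\theta$, and $p=2$ is admissible when $\gamma^2c<1$. By \eqref{eq:nik} again,
$$\|Q_k-\Phi w\|_\infty\le CK^{1/p}\|Q_k-\Phi w\|_p\le CK^{1/p}\|Q-\Phi w\|_\infty .$$
The uniform error bound follows, since $p$ can be arbitrarily large.

Last, suppose that $\|\A_k^{-1}\|_2\le C$ along a subsequence, and let $G=\sum_n\gamma^nP^n$. For bounded $f$ we have $\A_k\Pi Gf\to f$ in $L^2$, so $\|Gf\|_2\le C\|f\|_2$. For $f\ge0$ we have $0\le(n+1)\gamma^nP^nf\le G^2f$. Hence $\gamma^n\|P^n\|_2\to0$. For a deterministic policy $\|P^n\|_2^2=c_n\ge c^n$, and so $\gamma^2c<1$.
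\end{proof}

\subsection{Generic environments}

Environments form an open subset of $C^\infty(\T^d\times\mathcal A,\T^d)$. A property is \emph{generic} if it holds on a countable intersection of dense open sets. Such an intersection is dense.

\begin{thm}[Non-resonance is generic]\label{thm:gen}
Let the closed set $\Sigma$ lie in a countable union of smooth hypersurfaces. A generic environment is non-resonant for every policy with switching set $\Sigma$.
\end{thm}

\begin{proof}
We use the multijet transversality theorem \cite[Theorem II.4.13]{GG} in the following form. Consider the space of Taylor polynomials of a fixed degree at $q$ distinct points of $\T^d\times\mathcal A$, including the points themselves. A generic map avoids any given countable union of submanifolds of this space of codimension greater than $qd$. We also use that a semialgebraic set is a finite union of submanifolds, and that its projections are semialgebraic and of no larger dimension.

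View a pair $(x,a)$ as an arrow from $x$ to $T_ax$. Paths and cycles are \emph{simple} if their states are distinct. Joining $q$ arrows into a simple path imposes $(q-1)d$ conditions, so $d+1$ further independent conditions generically fail. We obtain four generic properties.

(G1) \emph{Any $q$ distinct arrows touch at least $q$ states.} A pattern with at most $q-1$ states has codimension at least $2qd-(q-1)d>qd$.

(G2) \emph{Every simple cycle avoids $\Sigma$, and the derivative around it has no eigenvalue of modulus one.} A cycle of length $q$ imposes $qd$ conditions, and either failure imposes one more.

(G3) \emph{A ray over a simple path visits $Z$ at most $3d$ times.} Having $d+1$ states on given hypersurfaces imposes $d+1$ conditions. Next, write $\xi_t=H_t\xi_0$, where $H_0=I$ and the invertible matrices $H_1,\dots,H_q$ are free coordinates. Having $|\xi_t|_\infty=1$ at $2d+1$ times imposes $2d+1$ independent equations $(H_t\xi_0)_{i_t}=\pm1$. Eliminating the $d$ variables $\xi_0$ leaves a semialgebraic set of codimension at least $d+1$.

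(G4) Consider a simple path of length $q\ge1$ that starts at $x$ and has word $w$, and put $(x_q(\tau),\xi_q(\tau))=\widehat T_w(x+\tau\mathbf u_i,\xi_0)$. Let $F(\tau)$ be either $\langle\xi_q(\tau),\mathbf u_{i'}\rangle\mp1$ or $h(x_q(\tau))$, where $h$ is a local defining function of one of the hypersurfaces. \emph{Then $F(0),F'(0),\dots,F^{(2d)}(0)$ do not all vanish.}

To prove (G4), we check that these $2d+1$ equations are independent. Let $T$ be the last map of the word, and let $y(\tau)$ be the point at which it is applied, so that $y'(0)\ne0$. Choose a linear form $\ell$ that is nonzero on $y'(0)$ and, in the first case, on $DT^{-1}\mathbf u_{i'}$. Perturb $T(y)$ in the direction $\ell(y-y(0))^m\,v$. In the two cases, the first variation of $F$ is
$$-m\,\ell(y(\tau)-y(0))^{m-1}\,\ell(DT^{-1}\mathbf u_{i'})\,\langle\xi_q,v\rangle\qquad\text{or}\qquad\ell(y(\tau)-y(0))^m\,\langle\nabla h,v\rangle .$$
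Where $F(0)=0$, we can choose $v$ so that the last factor is nonzero. By varying $m$, we get variations that vanish to each exact order $0,\dots,2d$, which proves independence. In the second case $\xi_0$ does not appear. In the first, the equations are rational in $\xi_0$ and the derivatives of the maps, so eliminating $\xi_0$ leaves codimension at least $d+1$.

We now deduce (N1). When a trajectory first repeats a state, it has used as many arrows as states. By (G1), every later new arrow must lead to a new state. So a trajectory consists of a simple path, then a stretch along one simple cycle, then another simple path, where some parts may be empty. In particular, every closed trajectory repeats a simple cycle. By (G2), the fixed points of each $T_w$ with $w$ nonempty are isolated, and hence finite in number.

Fix $l_0$. By (G3), the two paths contribute at most $6d$ visits to $Z$. A stretch along a cycle of length $l>l_0$ splits into simple paths and contributes at most $3d(n/l_0+1)$ visits. There are finitely many cycles of length at most $l_0$, and they avoid $\Sigma$. At each of their states, one turn multiplies $\xi$ by a fixed matrix $H$ with no eigenvalue of modulus one. Splitting $\xi$ into stable and unstable parts gives, for some $\mu<1$,
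$$|H^t\xi|\le C\mu^{\min(t-t_0,\,t_1-t)}\big(|H^{t_0}\xi|+|H^{t_1}\xi|\big),\qquad t_0\le t\le t_1 .$$
Thus every turn with $|H^t\xi|_\infty=1$ is within a bounded distance of the first or the last such turn, and short cycles contribute a bounded number of visits. We get $\limsup m_n/n\le3d/l_0$ for every $l_0$, which is (N1).

If (N2) fails, one of the countably many functions $F$ in (G4) vanishes on a set of positive measure. It vanishes to infinite order at every density point of this set. The maps $T_a$ are finite-to-one and each subword has finitely many fixed points, so the path from $x+\tau\mathbf u_i$ is simple for all but countably many $\tau$. This contradicts (G4).
\end{proof}

The case $\Sigma=\emptyset$ covers all continuous policies at once. The theorem also covers a policy that is greedy for given trigonometric polynomials, with ties broken in a fixed order. Indeed, the zeros of a nonzero analytic function $f$ lie on the hypersurfaces $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$.

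\section{Quantum approximate policy evaluation}\label{sec:quantum}

\subsection{Conditioning near an equilibrium}

We first give a lower bound on the condition number. A state $x_*$ is an \emph{isotropic sink of rate} $\lambda<1$ if, for some action $a$, we have $T_ax_*=x_*$, $\pi_a=1$ near $x_*$, and $L=DT_a(x_*)$ is diagonalizable over $\mathbb C$ with all eigenvalues of modulus $\lambda$. In two dimensions, every spiral sink satisfies the condition on $L$.

\begin{thm}[Lower bound at a sink]\label{thm:sink}
If a system has an isotropic sink of rate $\lambda$, then $\kappa(\A_k)\ge K^{\theta(\gamma,\lambda^{-d})-o(1)}$.
\end{thm}

\begin{proof}
Put $\vartheta=\theta(\gamma,\lambda^{-d})$. We may assume $\vartheta>0$, in which case $\gamma\lambda^{-d/2}=\lambda^{-d\vartheta}$. We follow a wave packet as it falls into the sink, choosing its frequency so that it jumps over the boundary of the window.

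No eigenvalue of $L$ is a product of two or more eigenvalues, repetitions allowed. Sternberg's theorem for contractions \cite{Ste} then gives a smooth local diffeomorphism $\Psi$ with $\Psi(0)=x_*$, $D\Psi(0)=I$ and $T_a\circ\Psi=\Psi\circ L$.

Fix $\epsilon\in(0,1)$, and let $\xi_0=\tau\mathbf u_1$ with $\tau\in[k^\epsilon,2k^\epsilon]$. Put $\xi_n=(L^{-\top})^n\xi_0$; in this proof frequencies are not divided by $k$. In a suitable Euclidean norm, $|\xi_n|=\lambda^{-n}|\xi_0|$. So only a bounded number of indices $n$ can have $|\xi_n|_\infty\in[k/2,2k]$ for some such $\tau$. For a small constant $\eta>0$, we can therefore choose $\tau$ so that $\big||\xi_n|_\infty-k\big|\ge\eta k$ for all $n$. Let $n_1$ be the first index with $|\xi_{n_1}|_\infty>k$. Then $\lambda^{-n_1}\asymp k^{1-\epsilon}$.

Let $\psi\ne0$ be a fixed smooth function supported in a small ball around $0$. Let $\phi_n$ be the density of the image of $\psi(z)e^{i\xi_0\cdot z}dz$ under $z\mapsto\Psi(L^nz)$, placed in the component of action $a$. Then $P^*\phi_n=\phi_{n+1}$ and $\|\phi_n\|_2\asymp\lambda^{-nd/2}$. Up to a constant, the $j$-th Fourier coefficient of $\phi_n$ is
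$$\int\psi(z)\exp\big(i\xi_0\cdot z-ij\cdot\Psi(L^nz)\big)\,dz .$$

Let $\mathcal B_n$ be the ball of radius $\eta'|\xi_n|$ around $\xi_n$. For a small constant $\eta'$, these balls are disjoint, lie inside $[-k,k]^d$ for $n<n_1$, and lie outside it for $n=n_1$. The gradient of the phase is $(L^n)^\top\big(\xi_n-D\Psi(L^nz)^\top j\big)$. If the support of $\psi$ is small enough in terms of $\eta'$, then for $j\notin\mathcal B_n$ this gradient has size $\asymp k^\epsilon+\lambda^n|j|$. The higher derivatives of the phase are $\bigO(\lambda^n|j|)$. Repeated integration by parts bounds the coefficient by $C_m(k^\epsilon+\lambda^n|j|)^{-m}$ for every $m$. For $n\le n_1$ we have $\lambda^n\gtrsim1/k$, so the part of $\phi_n$ with frequencies outside $\mathcal B_n$ has norm $\bigO(k^{-m})$ for every $m$.

Let $\nu=\sum_{n<n_1}\gamma^n\phi_n$, so that $(I-\gamma P^*)\nu=\phi_0-\gamma^{n_1}\phi_{n_1}$. It follows that $\A_k^*\Pi\nu=\phi_0+o(1)$ in $L^2$, and this has bounded norm. Since the balls are disjoint,
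$$\|\Pi\nu\|_2\gtrsim(\gamma\lambda^{-d/2})^{n_1}\asymp K^{(1-\epsilon)\vartheta}.$$
As $\epsilon$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Constructing block-encodings}

A quantum register stores a state to finite precision, so we divide the torus into equal cubic cells. The probability of moving from one cell to another under action $a$ is the fraction of the first cell that $T_a$ sends into the second. The policy and the reward are averaged over cells, and the features are evaluated at cell corners. For fixed $k$, the LSTD matrix and right-hand side of this finite problem converge to $\A_k$ and $\Phi^*R$ as the cells shrink. This is because cell averages converge in $L^1$ and $C_a$ is bounded on $L^1$. The statements below concern all grids that are fine enough, given $k$ and the precision.

We use the oracles of \cite[Definitions 3.2 and 3.3]{CKP}. They prepare states whose amplitudes are the square roots of a row of the transition matrix, of a column divided by an upper bound $\mathrm c_P$ on the column sums, and of the policy at a given state. A fourth oracle prepares the normalized reward vector $\ket R$. Inverse and controlled calls are allowed. By \cite[Lemma 3.1]{CKP}, a constant number of calls gives a $\sqrt{\mathrm c_P}$-block-encoding of $P$, that is, a unitary with $P/\sqrt{\mathrm c_P}$ as a block. On every grid we may take $\mathrm c_P=\sum_a\|C_a\|_1$. The features are $K$ columns of the quantum Fourier transform, so $\Phi$ and $\Pi$ have $1$-block-encodings that use no queries.

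\subsection{Running time analysis}

We count oracle calls, and we use the following solver \cite{CGJ}. Given an $\alpha$-block-encoding of an invertible matrix $\mathbf M$, a bound $\Lambda\ge\|\mathbf M^{-1}\|$ and a circuit for $\ket{\mathbf b}$, it prepares $\ket{\mathbf M^{-1}\mathbf b}$ to error $\epsilon$ with $\bigO(\alpha\Lambda\polylog(\alpha\Lambda/\epsilon))$ uses of each. We consider rewards that the features resolve, in the sense that $R\ne0$ and $\|\Pi R\|_2\ge\|R\|_2/2$.

\begin{thm}[Cost of quantum policy evaluation]\label{thm:query}
For a non-resonant system and all large $k$, the state $\ket{w^\pi}$ can be prepared to error $\epsilon$ with $K^{\theta+o(1)}\polylog(1/\epsilon)$ queries.

Conversely, for every system and $\gamma$ there is $\epsilon_0>0$ with the following property. If $\A_k$ is invertible and $\kappa(\A_k)$ is sufficiently large, every algorithm with error at most $\epsilon_0$ makes $\Omega(\kappa(\A_k))$ queries on some reward.
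\end{thm}

\begin{proof}
The matrix $\mathbf M=I-\gamma\Pi P\Pi$ has a $(1+\sqrt{\mathrm c_P})$-block-encoding, and $\|\mathbf M^{-1}\|\le K^{\theta+o(1)}$ by Theorem~\ref{thm:cond}. The solver prepares the normalization of $\mathbf M^{-1}R=Q_k+(I-\Pi)R$. Since $\|Q_k\|_2\ge\|R\|_2/(2\|\A_k\|_2)$, a measurement of $\Pi$ succeeds with constant probability. The Fourier transform then gives $\ket{w^\pi}$.

For the converse we perturb the right-hand side, as in \cite{SS}. Let $\Gamma=1/(1-\gamma)$ and $\Lambda=\|\A_k^{-1}\|_2\ge4\Gamma$. This norm is attained on a real trigonometric polynomial. Its positive or negative part is a bounded function $u\ge0$ with $\|u\|_2\le1$ such that $v=\A_k^{-1}\Pi u$ has $\|v\|_2\ge\Lambda/2$. Put $\delta=\Gamma/\|v\|_2\le1/2$. Consider the rewards $1$ and $1+\delta u$, rescaled into $[0,1]$. The features resolve both, and their solutions are proportional to $1$ and to $1+v/\|v\|_2$.

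Write $v=\alpha+v'$, where $\alpha$ is constant and $v'$ has mean zero. From $\Pi u=\alpha/\Gamma+\A_kv'$ we get
$$\|v\|_2\le\Gamma+(1+\Gamma\|\A_k\|_2)\|v'\|_2 .$$
Hence $\|v'\|_2/\|v\|_2$ is bounded below, and the two solution states are a constant trace distance apart. The two reward oracles can be chosen at distance $\bigO(\delta)$ in operator norm, and the other oracles coincide. After $q$ queries, the final states differ by $\bigO(q\delta)$. So $q=\Omega(1/\delta)=\Omega(\Lambda)$.
\end{proof}

The lower bound holds for all algorithms. In particular, solvers that beat the condition number on favorable right-hand sides \cite{DLS} cannot improve on it in the worst case over rewards.

\section{Applications}\label{sec:app}

We now study two closed-loop systems on $\T^2$, each given by a single map $T$. The first shows that the exponent $\theta$ is exact. The second shows that smoothness alone is not enough.

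\subsection{Application to a damped pendulum}

\textbf{Description of the environment:} Let $T_0$ be the time-one map of
$$\dot x=\sin y,\qquad \dot y=-\sin x-\tfrac13(2+\cos x)\sin y .$$
This is a damped pendulum whose velocity coordinate has been made periodic. The origin is a spiral sink with eigenvalues $e^{(-1\pm i\sqrt3)/2}$.

\begin{claim}\label{claim:pend}
For a generic smooth map $T$ in some $C^1$ neighborhood of $T_0$, and every $\gamma<1$, we have $\kappa(\A_k)=K^{\theta(\gamma,c)+o(1)}$. Moreover $c\to e$ as $T\to T_0$.
\end{claim}

\begin{proof}
By Liouville's formula, $-\log\det DT_0=\int_0^1\frac13(2+\cos x(t))\cos y(t)\,dt$. This equals $1$ at the origin and is smaller everywhere else. Choose a small ellipse $U$ around the origin that $T_0$ contracts into its interior, in the norm that $U$ defines.

A map $T$ close to $T_0$ is a diffeomorphism and also contracts $U$ into itself. Its fixed point in $U$ is a spiral sink, with rate $\lambda$ close to $e^{-1/2}$. Outside $U$ we still have $\det DT>\lambda^2$. Orbits that enter $U$ converge to the sink at a uniform exponential rate. Therefore $\lambda^{-2n}\le c_n\le C\lambda^{-2n}$, and $c=\lambda^{-2}$. Theorems~\ref{thm:gen} and \ref{thm:cond} give the upper bound, and Theorem~\ref{thm:sink} gives the lower bound.
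\end{proof}

\textbf{Running time:} By Theorem~\ref{thm:query}, the quantum query complexity for these systems at small constant error is $K^{\theta+o(1)}$, with $\theta$ close to $\max\{0,\frac12-\ln(1/\gamma)\}$. Polynomial growth begins near $\gamma=e^{-1/2}\approx0.61$, and $\theta\approx0.45$ for $\gamma=0.95$. Here the features are orthonormal and all block-encodings have constant normalization. So \cite[Theorem 4.1]{CKP} would give a number of queries independent of $K$, and it cannot hold as stated.

\subsection{Application to a resonant system}

\textbf{Description of the environment:} For $0<\lambda\le1/4$, consider the analytic diffeomorphism
$$T(x,y)=\big(x+3y-(2+\lambda)\sin y,\ \ y-(1-\lambda)\sin y\big).$$
The circle $y=0$ is attracting and consists of fixed points. On it the frequency $\xi=(1,1)$ is also fixed, so a ray stays in $Z$ forever.

\begin{claim}\label{claim:res}
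If $\lambda$ is small enough, every number in $[1,5/4]$ is the limit, as $k\to\infty$, of real eigenvalues of $\Pi P\Pi$.
\end{claim}

\begin{proof}
The operator $P$ preserves the frequency $m$ in the variable $x$. In the block of frequency $m$, the entry from $e^{ily}$ to $e^{ijy}$ is the Bessel function
$$J_\nu(z)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(\nu y-z\sin y)}\,dy,\qquad\nu=3m+l-j,\quad z=(2+\lambda)m+(1-\lambda)l .$$
Let $h=(3k/2)^{-1/3}$. Fix $\tau\in[0,2.3]$, and choose $m\le k$ so that $\tau_k=h(1-\lambda)(k-m)\to\tau$. With $u=h(k-j)$ and $v=h(k-l)$, we have
$$h(\nu-z)=u-\lambda v-\tau_k .$$
For large $k$ and all $|l|\le k$, we also have $k/2\le z\le3k$.

By periodicity we may move the contour to $y=h(t+i)$, $|t|\le\pi/h$. The modulus of the integrand is then
$$\exp\big(-h(\nu-z)+z(\sinh h-h)-z(1-\cos ht)\sinh h\big)\le Ce^{-(u-\lambda v)}e^{-t^2/C}.$$
Hence $|J_\nu(z)|/h\le Ce^{-(u-\lambda v)}$ for all entries of the block. If $u$ and $v$ converge, then $zh^3\to2$, and dominated convergence gives
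$$\frac{J_\nu(z)}h\longrightarrow\frac1{2\pi}\int_{\R+i}e^{i((u-\lambda v-\tau)\zeta+\zeta^3/3)}\,d\zeta=\Ai(u-\lambda v-\tau),$$
where $\Ai$ is the Airy function.

Conjugate the block by the diagonal matrix $e^{u/2}$, and view it as an integral operator on $L^2(0,\infty)$ whose kernel is constant on squares of side $h$. This preserves the nonzero eigenvalues. The kernels are bounded by $Ce^{-u/2-v/4}$, so they converge in Hilbert--Schmidt norm to
$$\mathcal K_{\lambda,\tau}(u,v)=e^{(u-v)/2}\Ai(u-\lambda v-\tau).$$
By the same domination, $\mathcal K_{\lambda,\tau}$ is continuous in this norm on $[0,1/4]\times[0,2.3]$.

The operator $\mathcal K_{0,\tau}$ has rank one, with eigenvalue $\mu(\tau)=\int_{-\tau}^\infty\Ai$. The first zero of $\Ai$ is $-2.338\ldots$, so $\mu$ increases from $\mu(0)=1/3$ to $\mu(2.3)=1.273\ldots$; the last value follows by integrating the Maclaurin series of $\Ai$ \cite[\S10.4]{AS}. For all small $\lambda$, uniformly in $\tau$, the operator $\mathcal K_{\lambda,\tau}$ therefore has exactly one eigenvalue within $1/100$ of $\mu(\tau)$, counted with multiplicity. This eigenvalue is real because the kernel is real. It is continuous in $\tau$, so it takes every value in $[1,5/4]$. Being simple, it is the limit of real eigenvalues of the finite blocks.
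\end{proof}

\textbf{Running time:} Fix such a $\lambda$. For every $\gamma>4/5$, the matrix $\A_k$ has a negative eigenvalue for all large $k$, so projected value iteration is unstable. Moreover, for every $k_0$, the discount factors that make some $\A_k$ with $k\ge k_0$ singular are dense in $(4/5,1)$. Given any function $F$, the set of $\gamma$ with $\kappa(\A_k)>F(k)$ for some $k\ge k_0$ is thus open and dense in this interval. By Baire's theorem, for generic $\gamma\in(4/5,1)$ all the $\A_k$ are invertible and $\kappa(\A_k)>F(k)$ infinitely often. By Theorem~\ref{thm:query}, the quantum query complexity is then $\Omega(F(k))$ infinitely often.

\section{Conclusion and discussions}

In this work, we showed that uniformly weighted LSTD with Fourier features is asymptotically stable for generic smooth dynamics at every discount factor. Its condition number, and with it the cost of quantum policy evaluation, is at most $K^{\theta+o(1)}$ with $\theta<1/2$. This exponent cannot be lowered as a function of $\gamma$ and $c$, and no bound in terms of $K$ holds for all smooth systems. Three questions remain.

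First, our results are asymptotic for a fixed system, and the threshold $k_0$ comes from compactness arguments. An effective version would say how many features are needed in practice. It would also be a step towards a guarantee for the whole policy iteration loop, where the policy changes with $k$.

Second, we used periodic orthonormal features, uniform weights and noiseless transitions. The pendulum experiment of \cite{CKP} uses non-orthogonal features on a box, sampled transitions and noisy actions, and our theorems do not cover it.

Last, the upper and lower exponents agree when the fastest concentration of mass occurs at an isotropic sink. For other attractors we expect the exponent to depend on the separate contraction rates, and we have not determined it.

\end{document}
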